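# Power Thresholds for the Chi-squared, Log-likelihood Ratio and Other Symmetric Goodness of Fit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformity of $n$ observations grouped into $N$ equiprobable intervals is tested against alternatives at distance $\delta\to0$, where $N\to\infty$ and $\lambda=n/N$ is bounded away from zero. At the Pitman distance $(n\lambda)^{-1/4}$ the chi-squared test is asymptotically most powerful, in every direction, among tests based on sums $\sum h(\eta_m)$ of functions of the frequencies. We determine how far this optimality extends, comparing powers at all levels instead of efficiencies. For $\delta\ll(n\lambda^3)^{-1/8}$ one truncated chi-squared test is asymptotically most powerful among all permutation invariant tests. From this rate on, as long as $\delta\ll N/\sqrt n$, no choice of $h$ has this property. We also find the largest power loss of the chi-squared test and, for $\lambda\to\infty$, the largest power difference between it and the log-likelihood ratio test. If $N=n^\nu$ with $\nu<1/5$, then as $\delta$ increases the chi-squared test loses its optimality, recovers it, and loses it again.

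**Keywords.** Chi-square statistic, log-likelihood ratio statistic, intermediate alternatives, multinomial distribution, power envelope, shortcoming.

**MSC (2020):** 60F10, 62G10, 62G20

## 1. Introduction

Suppose that $n$ independent observations are sorted into $N$ intervals which are equally likely under a hypothesized continuous distribution. The frequencies $\eta_1,\dots,\eta_N$ are multinomial with probabilities $p_m$, and the hypothesis becomes $H_0:p_m=1/N$. With $\lambda=n/N$, the two standard statistics are Pearson's and the log-likelihood ratio (LR):

$$\chi_N^2=\sum_{m=1}^N\frac{(\eta_m-\lambda)^2}{\lambda},\qquad \Lambda_N=2\sum_{m=1}^N\eta_m\log\frac{\eta_m}{\lambda}.$$

Both have the form $S_N^h=\sum h(\eta_m)$. A test which rejects for large $S_N^h$ is an *$h$-test*. We impose no condition on $h$, which may depend on $n$, $N$ and the level. A test is *symmetric* if it is invariant under permutations of the frequencies.

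Following Mann and Wald (1942) we let $N\to\infty$, and we keep $\lambda$ bounded away from zero. The alternatives are

$$H_1:\ p_m=\frac{1+\delta l_m}{N},\qquad \sum l_m=0,\quad \sum l_m^2=N,\quad |l_m|\le B,\tag{1.1}$$

where $\delta$ and the $l_m$ depend on $n$ but $B$ does not. They arise by grouping a bounded perturbation of the uniform density, $\delta$ being measured after grouping.

At the Pitman distance $\delta\asymp(n\lambda)^{-1/4}$ the chi-squared test is asymptotically most powerful among $h$-tests satisfying a moment condition, whatever the direction $(l_m)$; see Holst (1972) and Ivchenko and Medvedev (1978). For fixed $\delta$ the LR test has the larger Bahadur slope (Quine and Robinson, 1985). Between these lies the intermediate family $\Im_{alt}$, defined by $\delta\to0$ and $\delta(n\lambda)^{1/4}\to\infty$. Mirakhmedov (2016) asked how far into this family the chi-squared test keeps its leading position.

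The question has been studied through the intermediate efficiency of Kallenberg (1983) and Inglot (1999), and through the related slopes; see Kallenberg (1985), Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2016, 2022a, 2022b). In the last paper the chi-squared test is at least as efficient as the LR test for $\delta\ll(n\lambda^2)^{-1/6}$, and somewhat further if $N\ll\sqrt n$. It is much less efficient for $\delta\gg(n\lambda)^{-1/6}\log^{1/3}(N/\lambda)$ when $\lambda\ll N$. Gupta and Price (2022) showed that flattening the tails of the quadratic function restores the Gaussian error exponent.

These are first order comparisons. At intermediate levels two tests of relative efficiency one may have powers tending to 1 and 0. Hence they do not tell whether the optimality theorem itself survives beyond the Pitman distance, for the chi-squared test or any other.

We therefore compare powers directly, using the maximal shortcoming of Oosterhoff and van Zwet (1972); see also Inglot, Kallenberg and Ledwina (2000). Theorem 2.1 finds the distance at which the whole class of $h$-tests ceases to have a best member. Theorem 2.2 answers Mirakhmedov's question in terms of power. Theorem 2.3 decides between the chi-squared and LR tests, including where their relative efficiency is one.

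Section 2 states the results, Section 3 proves them, and the Appendix contains three auxiliary assertions. The letters $c,C$ denote positive constants which may change from line to line. We write $a_n\ll b_n$ for $a_n/b_n\to0$ and $a_n\sim b_n$ for $a_n/b_n\to1$. The variable $Z$ is standard normal, with distribution function $\Phi$.

## 2. The results

All alternatives belong to $\Im_{alt}$, and tests are randomized to have exact size $\alpha$. Let $\beta_\chi(\alpha)$, $\beta_\Lambda(\alpha)$ and $\beta_h(\alpha)$ be the powers of the chi-squared, LR and $h$-tests. Let $\beta^*(\alpha)$ be the largest power of a symmetric test at the alternative under consideration. The *maximal shortcoming* of a test with power $\beta$ is $\sup_{0<\alpha<1}\{\beta^*(\alpha)-\beta(\alpha)\}$.

**Theorem 2.1.**

a) If $\delta\ll(n\lambda^3)^{-1/8}$, then the maximal shortcoming of the test based on
$$T_N=\sum_{m=1}^N\min\left\{\frac{(\eta_m-\lambda)^2}{\lambda},\ \log^2N\right\}$$
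tends to zero.

b) Let $\liminf\delta(n\lambda^3)^{1/8}>0$ and $\delta\ll N/\sqrt n$. For every $\kappa>0$ there are levels $\alpha_n$ and sequences $p^+,p^-$ in $\Im_{alt}$, at distances of order $\delta$, with the following property. For large $n$, each of $p^\pm$ is detected with power at least $1-\kappa$ by some $h$-test of size $\alpha_n$, but
$$\sup_h\{\beta_h(\alpha_n;p^+)+\beta_h(\alpha_n;p^-)\}\le1+\kappa .$$

c) If $\delta\gg N\log N/\sqrt n$, then the maximal shortcoming of the LR test tends to zero, even when $\beta^*$ is replaced by the power of the Neyman–Pearson test.

For $N\ge\sqrt n$ the condition $\delta\ll N/\sqrt n$ is automatic. In that case an asymptotically uniformly most powerful $h$-test exists if and only if $\delta\ll(n\lambda^3)^{-1/8}$.

To describe the chi-squared test itself, put
$$t=\lambda\delta^2,\quad w=\sqrt{n\lambda}\,\delta^3,\quad v=\sqrt{N(2+4t)},\quad \sigma=\frac{tv}{2(1+t)},\quad \mu_k=\frac1N\sum l_m^k,$$
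$$J(x)=\tfrac12\{x-\log(1+x)\},\qquad \varphi(x)=(1+x)\log(1+x)-x,\qquad b(x)=2\varphi(x)/x^2 .$$

Its loss of power has two sources. The first is that it ignores the shape of $(l_m)$. Let $M$ be uniform on $\{1,\dots,N\}$ and independent of $Z$, and let $\mathcal D$ be the Kullback–Leibler divergence of the law of $\sqrt t\,l_M+Z$ from the centred normal law with variance $1+t$.

The second source is false rejection caused by one overloaded cell. It is measured by
$$\gamma=\gamma(t,w)=\max_{0\le a\le1}\left\{J(t)-J((1-a)t)-\frac{at}{2}\,b\!\left(\frac{\sqrt a\,w}{t}\right)\right\}.\tag{2.1}$$
Let $w_c(t)$ be the largest $w$ for which $\gamma(t,w)=0$. By Lemma 3.4,
$$w_c(t)\sim\sqrt{27/2}\,\log(1/t)\ \ (t\to0),\qquad w_c(t)\to w_\infty=\min_{0<a<1}\frac{-3\log(1-a)}{a^{3/2}}\ \ (t\to\infty).\tag{2.2}$$
In the next two theorems we assume that $w/w_c(t)$ stays away from 1.

**Theorem 2.2.** One has
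$$\sup_\alpha\{\beta^*(\alpha)-\beta_\chi(\alpha)\}=2\Phi\left(\frac{N(\mathcal D+\gamma)}{2\sigma}\right)-1+o(1).\tag{2.3}$$
Here $\mathcal D$ is bounded away from zero if $t$ is, while for $t\to0$
$$\frac{N\mathcal D}{\sigma}\sim\sqrt{\frac N2}\,\sum_{k\ge3}\frac{t^{k-1}(\mu_k-EZ^k)^2}{k!}.\tag{2.4}$$

**Theorem 2.3.** Let $\lambda\to\infty$ and
$$D=\frac{N\delta^2(1+2\lambda\delta\mu_3)}{6v}-\frac{N\gamma}{\sigma},\qquad D_\pm=\max(\pm D,0).$$
Then
$$\sup_\alpha(\beta_\chi-\beta_\Lambda)=2\Phi(D_+/2)-1+o(1),\qquad \sup_\alpha(\beta_\Lambda-\beta_\chi)=2\Phi(D_-/2)-1+o(1).$$

These formulas give the following classification. In the last two items $N=n^{\nu+o(1)}$ and $\delta=n^{-x+o(1)}$, with $0<\nu<1$ and $0<x<(2-\nu)/4$, and boundary values of $x$ are excluded.

- Let $\lambda$ be bounded and $\delta_c=(3/2)^{1/6}(n\lambda)^{-1/6}\log^{1/3}N$. The maximal shortcoming of the chi-squared test tends to 0 for $\delta\le(1-c)\delta_c$ and to 1 for $\delta\ge(1+c)\delta_c$.
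- Let $|\mu_3|\ge c$. The maximal shortcoming of the chi-squared test tends to 0 if $x>\max\{(2-\nu)/6,\,(4-3\nu)/8\}$ or if $(1+\nu)/4<x<1/2-\nu$. Otherwise it tends to 1. The second range is nonempty exactly when $\nu<1/5$.
- If $(2-\nu)/6<x<\nu/4$, which requires $\nu>4/5$, then $\beta_\chi\to1$ and $\beta_\Lambda\to0$ at suitable levels. The reverse happens if $x<\min\{(2-\nu)/6,\,(1+\nu)/4\}$. For all other $x$ the two powers agree asymptotically at every level. Thus the rate $(n\lambda^2)^{-1/8}$ proposed by Mirakhmedov (2016) marks the point where the LR test takes over only for $\nu=1/2$.

**Remark 2.1.** The obstruction in Theorem 2.1 b) is additivity. The proof shows that the union of the two $h$-tests aimed at $p^+$ and $p^-$, each of size $\alpha_n/2$, detects both. For fixed alternatives, Ronzhin found that the Bahadur optimal function in certain subclasses depends on the alternative; see the survey in Mirakhmedov (2022b). Part c) is a growing-$N$ counterpart of the theorem of Oosterhoff and van Zwet (1972).

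**Remark 2.2.** If $1/2<\nu<4/5$, $|\mu_3|\ge c$ and $1\ll w\le(1-c)w_c(t)$, then $D\sim w\mu_3/(3\sqrt2)$. So the sign of the skewness decides which test wins. This is an extreme form of the rule that the chi-squared test is better against bumps and the LR test against dips (Koehler and Larntz, 1980; Cressie and Read, 1984).

**Remark 2.3.** Three cases are not treated: $\lambda\to0$, the logarithmic gap between parts b) and c) of Theorem 2.1, and $w/w_c(t)\to1$ in Theorems 2.2 and 2.3.

## 3. Proofs

By passing to subsequences we may assume that $t$, $w$, $\lambda$ and the ratios considered below have limits in $[0,\infty]$. The sequence is *subcritical* if $\lim w/w_c<1$ and *supercritical* if $\lim w/w_c>1$. Put
$$L=\log(1/\alpha),\quad \varepsilon=\lambda^{-1/2},\quad \theta_m=\sqrt t\,l_m,\quad \ell=\log(e+1/t).$$
Then $\delta=\varepsilon\sqrt t$, $w=\delta t\sqrt N$, $t\sqrt N\to\infty$ and $\sigma^2\asymp NJ(t)\to\infty$. The symbol $t'$ denotes any sequence with $t'\sim t$.

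Let $\xi$ be Poisson with mean $\lambda$, and let the $\xi_m$ be independent Poisson variables with means $np_m=\lambda(1+\varepsilon\theta_m)$. Expectations and norms of functions of an integer $k$ refer to $k=\xi$. The symbols $P_i,E_i$ refer to the multinomial law under $H_i$.

Set $Y=Y(k)=\varepsilon(k-\lambda)$ and $H(k)=2\lambda\varphi(\varepsilon Y)$. Then $\Lambda_N=\sum H(\eta_m)$ and
$$\pi_k:=P(\xi=k)=q_ke^{-H(k)/2},\qquad q_k=\frac{k^ke^{-k}}{k!}\asymp(1+k)^{-1/2},\qquad H(k)\ge2(\sqrt k-\sqrt\lambda)^2.\tag{3.1}$$
The function $b$ decreases from 1 to 0 on $[0,\infty)$. It equals $1-x/3+O(x^2)$ near zero and is asymptotic to $2x^{-1}\log x$ at infinity. The function $\psi(u)=\frac u2b(\varepsilon\sqrt u)$ is increasing and concave, hence subadditive, and $P(\pm Y\ge y)\le e^{-\psi(y^2)}$.

The Charlier polynomials $G_j$ are defined through the likelihood ratio
$$g_\theta(k)=(1+\varepsilon\theta)^ke^{-\theta/\varepsilon}=\sum_j\theta^jG_j(k)/j!.$$
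Since $Eg_\theta g_{\theta'}=e^{\theta\theta'}$, they are orthogonal, $EG_j^2=j!$ and $Eg_\theta G_j=\theta^j$. We have
$$G_1=Y,\qquad G_2=Y^2-\varepsilon Y-1,\qquad G_3=Y^3-3Y+O(\varepsilon(1+Y^2)),$$
and $\chi_N^2-N=\sum G_2(\eta_m)$.

Call $k$ *central* if $\varepsilon(1+|Y|)^3\le c_0$, where $c_0$ is a small constant, and attach to it the interval $|z-Y|\le\varepsilon/2$. For central $k$, Stirling's formula gives
$$\pi_k=\varepsilon\Phi'(Y)\{1+\varepsilon(Y^3/6-Y/2)+O(\varepsilon^2(1+|Y|)^6)\}.\tag{3.2}$$
When comparing a Poisson sum with a Gaussian integral, we bound the noncentral terms by inserting the factor $C\varepsilon(1+|Y|)^3\ge1$ or its square. The part of the integral outside the attached intervals is bounded in the same way.

We say that a power function *has location* $\bar L$ if it equals $\Phi((\bar L-L)/\sigma)+o(1)$ uniformly in $\alpha$. It *switches at* $\bar L+o(\Delta)$ if, for each $\kappa>0$, it tends to 1 for $L\le\bar L-\kappa\Delta$ and to 0 for $L\ge\bar L+\kappa\Delta$.

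Suppose that $(T-a)/v$ is asymptotically standard normal under $H_1$, and that for each fixed $z$
$$-\log P_0(T\ge a+zv)=\bar L+z\sigma+o(\sigma).$$
Then the critical value at $L=\bar L+z\sigma$ is $a+(z+o(1))v$, so by monotonicity the power of $T$ has location $\bar L$. If the remainder is only $o(\Delta)$ with $\Delta\gg\sigma$, the power switches at $\bar L+o(\Delta)$. We apply this together with $NJ(t+zv/N)=NJ(t)+z\sigma+o(\sigma)$.

**Lemma 3.1.** If $\sum_{m\in A}p_m\le3/4$, then the law of $(\eta_m)_{m\in A}$ has density at most $C$ with respect to that of $(\xi_m)_{m\in A}$. Consequently, for every $g$,
$$\sum g(\eta_m)=\sum Eg(\xi_m)+O_P\Big(\big(\textstyle\sum\operatorname{Var}g(\xi_m)\big)^{1/2}\Big).$$
Moreover $Z_n=(\chi_N^2-N-Nt)/v$ is asymptotically standard normal under $H_1$.

**Proof.** The density is $P(\sum_{m\notin A}\xi_m=n-\sum_{m\in A}k_m)/q_n\le C$. Split the cells into two such sets and use Chebyshev's inequality.

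The last claim is known (Morris, 1975) and follows from Assertion A1. Indeed, with $X=Y(\xi_m)-\theta_m$,
$$G_2(\xi_m)-\theta_m^2=(X^2-\varepsilon X-1-\varepsilon\theta_m)+2\theta_mX .$$
The two terms are uncorrelated, with variances $2(1+O(\delta))$ and $4\theta_m^2(1+O(\delta))$. The average covariance of their sum with $X$ is $2\varepsilon t=o(\sqrt{1+t})$. ∎

Put $f=N^{-1}\sum g_{\theta_m}$ and $\mathcal K=Ef\log f$. Thus $Q(k)=\pi_kf(k)$ is the law of $\xi_M$.

**Lemma 3.2.** For bounded $t$, $\mathcal K=J(t)+\mathcal D+O(\varepsilon t^3)$. For $t\to\infty$, $\mathcal K=J(t)+\mathcal D+o(1+w)$. The claims about $\mathcal D$ in Theorem 2.2 hold.

**Proof.** The Gaussian analogue of $f$ is $f_0(z)=N^{-1}\sum e^{\theta_mz-\theta_m^2/2}\ge e^{-t/2}$, and $Ef_0(Z)\log f_0(Z)=J(t)+\mathcal D$.

Let $t$ be bounded. Each norm $\|g_\theta\|_j$ is bounded for complex $\theta$ in a fixed disc. So Cauchy's estimates give
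$$\|f-1-tG_2/2\|_j=O(t^{3/2})\quad\text{for each }j.\tag{3.3}$$
Also $f\ge e^{-Ct}$. For $k\le2\lambda+1$ this is Jensen's inequality. For $k\ge2\lambda$, $g_\theta(k)$ increases in $\theta$ over the range of the $\theta_m$, so $f(k+1)-f(k)=\varepsilon N^{-1}\sum\theta_mg_{\theta_m}(k)\ge0$.

Write $\mathcal K=\frac12E(f-1)^2+E\Psi(f-1)$ with $\Psi(x)=\varphi(x)-x^2/2$. The first term is exactly the same for $f_0$. For $x\ge c-1$ we have $|\Psi(x)|\le|x|^3$ and $|\Psi'(x)|\le Cx^2$.

For central $k$ and $z$ in its interval, $g_\theta(k)-e^{\theta z-\theta^2/2}=O(\varepsilon e^{C|z|})$ on the disc. Since $\sum\theta_m=0$, Cauchy's estimates give
$$f(k)-f_0(z)=O(\varepsilon te^{C|z|}),\qquad f_0(z)-1=O(te^{C|z|}).$$
With (3.2) and (3.3), this yields $E\Psi(f-1)-E\Psi(f_0-1)=O(\varepsilon t^3)$.

Let $t\to\infty$. In terms of mutual information,
$$\mathcal K=\frac1N\sum\lambda\varphi(\varepsilon\theta_m)-I(M;\xi_M),\qquad J(t)+\mathcal D=\frac t2-I(M;\theta_M+Z).\tag{3.4}$$
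The first terms differ by $O(\delta t)=o(w)$. Adding independent uniform noise on $[-\varepsilon/2,\varepsilon/2]$ to $Y(\xi_M)$ does not change the information. Given $M=m$, the result is within $O(\delta)$ of $\theta_m+Z$ in total variation, by (3.2) with $np_m$ in place of $\lambda$. Couple the two and condition on whether they coincide. This shows that the informations differ by $O(\delta\log(N/\delta))=o(1+w)$.

Let $t\to0$. Let $f_*\ge(1+t)^{-1/2}$ be the density of $\sqrt{1+t}\,Z$ relative to that of $Z$. In Hermite polynomials,
$$d:=f_0-f_*=\sum_{k\ge3}t^{k/2}(\mu_k-EZ^k)He_k/k!.$$
Fix an even $K$ with $EZ^K\ge B^K+1$. Then $\|d\|_2^2\ge t^K/K!$. As $\|He_k\|_4\le3^{k/2}\sqrt{k!}$, the terms with $k>K$ have total $L^4$ norm $O(t^{(K+1)/2})$. Hence $\|d\|_4\le C\|d\|_2\to0$. Since $f_*\to1$ in $L^2$, we get $\mathcal D=Ef_*\varphi(d/f_*)\sim\|d\|_2^2/2$, which is (2.4).

Finally let $t\ge c$. For a large fixed even $K$, the $K$th moment of $(\theta_M+Z)/\sqrt{1+t}$ is at most
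$$(B+\|Z\|_K/\sqrt{1+c})^K\le EZ^K-1.$$
Its $2K$th moment is bounded. So its law stays away from that of $Z$ in Hellinger distance, and $\mathcal D$ stays away from zero. ∎

**Lemma 3.3.** Consider $\beta^*$ and the power of the $h$-test with $h=\log f$. If $t\to0$ or $t\ge cN$, both have location $N\mathcal K$. If $c\le t\ll N$, both switch at $N\mathcal K+o(N)$.

**Proof.** Let $S=\sum\log f(\eta_m)$. The quantity $q_nE_0e^S$ is the probability that a mixed Poisson variable equals $n$, so it is at most $q_n$. Hence $P_0(S\ge L)\le\alpha$.

For bounded $t$, (3.3) and $f\ge c$ give $Ef(\log f-tG_2/2)^2=O(t^3)$.

For $t\to\infty$, the forward difference of $\log f-G_2/2$ is $\log(1+\varepsilon\hat\theta)-\varepsilon Y$, where $\hat\theta(k)=E(\theta_M\mid\xi_M=k)$. By Jensen's inequality $Ef(\hat\theta-Y)^2\le1$. Apply the Poisson inequality
$$\operatorname{Var}g(\xi_m)\le np_mE\{g(\xi_m+1)-g(\xi_m)\}^2$$
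to $g=\log f-G_2/2$. It bounds the sum of the variances by $CN(1+\delta^2t)=o(\sigma^2)$.

By Lemma 3.1, under $H_1$ we always have $S=N\mathcal K+O_P(\sigma)$, and
$$S=N\mathcal K+\sigma Z_n+o_P(\sigma)\quad\text{if }t\to0\text{ or }t\to\infty.$$
This proves the lower bounds on both powers.

For the upper bounds, order the $\theta_m$ and let $A_1,A_2$ be the odd and even indices. Let $\bar P$ be the average of $P_1$ over permutations preserving these sets. A symmetric test has the same power at $\bar P$ as at $P_1$, so
$$\beta^*(\alpha)\le P_1\{\log(d\bar P/dP_0)\ge L-\sqrt\sigma\}+e^{-\sqrt\sigma}.\tag{3.5}$$

Let $\bar P_i$ be the law of the randomly permuted Poisson vector $(\xi_m)_{m\in A_i}$, let $Q_i$ be its one-dimensional marginal, and let $N_i=|A_i|$. Then
$$\log(d\bar P/dP_0)=S+V_1+V_2,\qquad V_i=\log(d\bar P_i/dQ^{N_i}).$$
In the Poisson model
$$E|V_i|\le1+\mathrm{KL}(\bar P_i\|Q_i^{N_i})+N_i\,\mathrm{KL}(Q_i\|Q).$$
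By Lemma 3.1 it suffices to show that this is $o(\sigma)$ for bounded $t$, and $o(N+\sigma)$ otherwise.

The empirical distribution functions of the $\theta_m$ over $A_i$ and over all cells differ by $O(1/N)$, and only on an interval of length $2B\sqrt t$. The Poisson law is Lipschitz in $\theta$ in total variation. So $Q_i$ and $Q$ are at distance $O(\sqrt t/N)$. As $Q_i\le3Q$, the last term is $O(\sqrt t)=o(\sigma)$.

The middle term is $O(1)$ for bounded $t$, by Assertion A2. It never exceeds $\log(N_i^{N_i}/N_i!)\le N$, which is $o(\sigma)$ if $t>N^{3/2}$.

For $t\le N^{3/2}$, write the middle term as $N_iI(\vartheta_1;X_1)-I(\vartheta;X)$. Here $\vartheta$ is the permuted parameter vector and $X$ is the vector of counts. Round $\vartheta$ to multiples of $N^{-1/8}$. The rounded vector $\vartheta'$ is uniform on a type class over $O(N^{7/8})$ symbols. Counting this class and using subadditivity of conditional entropy gives
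$$I(\vartheta;X)\ge I(\vartheta';X)\ge N_iI(\vartheta_1';X_1)-O(N^{7/8}\log N).$$
Also $I(\vartheta_1;X_1)-I(\vartheta_1';X_1)=I(\vartheta_1;X_1\mid\vartheta_1')\le CN^{-1/4}$. So the middle term is $o(N)$. ∎

Put $\gamma_\infty(w)=\sup_{0\le a<1}\{wa^{3/2}/6+\frac12\log(1-a)\}$.

**Lemma 3.4.** The function $w_c$ is positive and continuous and satisfies (2.2). Moreover:

a) In the subcritical case $w=O(\ell)$, and for large $n$
$$\psi(u)+NJ(t'-u/N)\ge NJ(t'),\qquad 0\le u\le Nt'.\tag{3.6}$$

b) In the supercritical case with bounded $t$, the expression maximized in (2.1) is at least $ct^2$ for some fixed $a\in(0,1)$.

c) Let $t\to\infty$. If $w\ll t$, then $\gamma=\gamma_\infty(w)+o(1+w)$. If $w/t$ is bounded away from zero, so is $\gamma/t$.

**Proof.** Let $\omega(a)$ be the mean of $x/(1+x)$ over $[(1-a)t,t]$. The expression in (2.1) equals $\frac{at}2\{\omega(a)-b(\sqrt a\,w/t)\}$. Hence
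$$w_c(t)=\min_{0<a\le1}t\,b^{-1}(\omega(a))/\sqrt a .$$
The minimized function tends to infinity as $a\to0$, locally uniformly in $t$. So $w_c$ is positive and continuous.

As $t\to0$, uniformly in $a$,
$$\omega(a)\sim t(1-a/2),\qquad b^{-1}(\omega)\sim2\omega^{-1}\log(1/t).$$
The limiting minimum is at $a=2/3$, which gives the first part of (2.2). As $t\to\infty$,
$$b^{-1}(\omega)\sim3(1-\omega),\qquad at(1-\omega)=-\log\{1-at/(1+t)\},$$
which gives the second part.

It follows that $w_c(t')\sim w_c(t)$. Inequality (3.6) says that $\gamma(t',w(t'/t)^{3/2})=0$, so a) holds. For b), the expression is strictly increasing in $w$. Take $a=2/3$ if $t\to0$, and use continuity otherwise. For c), write the expression as
$$\tfrac{at}{2}\{1-b(\sqrt a\,w/t)\}+\tfrac12\log\{1-at/(1+t)\}.$$
Expand $b$ at zero if $w\ll t$, and take $a=1/2$ otherwise. ∎

We turn to the null tails. When $\lambda\to\infty$, write $H=a_0+a_1G_1+a_2(G_2+r)$ with $r$ orthogonal to $1,G_1,G_2$. Since
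$$H=Y^2-\varepsilon Y^3/3+O(\varepsilon^2Y^4)=1+G_2-\varepsilon G_3/3+O(\varepsilon^2(1+Y^4)),$$
the numbers $a_0-1$, $a_1$ and $a_2-1$ are $O(\varepsilon^2)$, and
$$r=-\varepsilon G_3/3+O(\varepsilon^2(1+Y^4)),\qquad \rho:=(1+Er^2/2)^{-1/2}=1-\varepsilon^2/6+O(\varepsilon^3).\tag{3.7}$$
The statistic $\Lambda^*=\rho\sum(G_2+r)(\eta_m)$ is an increasing affine function of $\Lambda_N$.

**Lemma 3.5.** Let $t$ be bounded.

a) If $w=O(\ell)$, then $-\log P_0(\chi_N^2\ge N+Nt')\le NJ(t')+o(\sigma)$, with equality in the subcritical case.

b) Let $\lambda\to\infty$. Then $-\log P_0(\Lambda^*\ge Nt')\ge(1-o(1))NJ(t)$. If $w=O(\ell)$, the left side equals $NJ(t')+o(\sigma)$.

**Proof.** In b) take $h=G_2+r$, $s=Er^2$, and let $A$ be the set of all $k$.

In a) take $h=G_2$, $s=0$, $\rho=1$ and $A=\{Y\le y_0\}$, where $b(\varepsilon y_0)=3t/(1+3t)$. Then $\varepsilon y_0\asymp\ell/t$, and $w=O(\ell)$ implies
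$$\psi(y_0^2)\asymp\lambda\ell^2/t\ge c\max(Nt^2,\lambda/t)\ge cN^{1/3}.\tag{3.8}$$

Let $0\le\tau\le t/(1+2t)$. On $A$ we have $h\le Y^2\le H/b(\varepsilon y_0)$ in a), and $h\le(1+C\varepsilon^2)H+C$ in b). In both cases $\pi_ke^{\tau h}\le Cq_ke^{-cH}$ on $A$.

Let $Q_\tau$ be the law proportional to $\pi_ke^{\tau h}$ on $A$. By (3.1), $Y$ has bounded moments of every order under $Q_\tau$, and $Q_\tau(k)\le C\varepsilon$. Also $Q_\tau(k)\ge c\varepsilon$ for $0\le k-\lambda\le2+\sqrt\lambda$.

For central $k$, $h$ equals $Y^2-1$ plus $\varepsilon$ times an odd polynomial, up to $O(\varepsilon^2(1+Y^4))$. Use (3.2) and the midpoint rule. The terms of order $\varepsilon$ are odd and integrate to zero, so for $j\le3$
$$E[h^je^{\tau h};A]=E(Z^2-1)^je^{\tau(Z^2-1)}+O(\varepsilon^2).$$
In the same way $E[Yh^je^{\tau h};A]=O(\varepsilon)$.

Put $\Gamma(\tau)=\log E[e^{\tau h};A]$ and $\Gamma_0(\tau)=-\tau-\frac12\log(1-2\tau)$. Then $\Gamma'''=\Gamma_0'''+O(\varepsilon^2)$. At $\tau=0$, (3.8) shows that truncation changes the moments by $O(N^{-2})$. Taylor's formula gives
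$$\Gamma(\tau)=\Gamma_0(\tau)+s\tau^2/2+O(\varepsilon^2\tau^3+N^{-2}),\tag{3.9}$$
and the corresponding expansion of $\Gamma'$. Since $EY=EYh=0$, it also gives
$$E_{Q_\tau}Y=O(\varepsilon\tau^2+N^{-2}),\qquad \operatorname{Cov}_{Q_\tau}(Y,h)=O(\varepsilon\tau+N^{-2})\to0 .$$

For $x=t'/\rho$, the equation $\Gamma'(\tau)=x$ has a root in our range, because $\Gamma_0'(t/(1+2t))=2t$. The supremum over $\tau$ of $\tau x-\Gamma_0(\tau)-s\tau^2/2$ equals $J(x)$ at $s=0$. Its derivative in $s$ is $-\frac12x^2(2+s)^{-2}+O(x^3)$. Integrating, we obtain at the root
$$\Gamma^*:=\tau x-\Gamma(\tau)=J(\rho x)+O(\varepsilon^2t^3+N^{-2}).$$
Thus $N\Gamma^*=NJ(t')+O(1+w^2)$. Always $w^2=\delta^2Nt^2=o(NJ(t))$. If $w=O(\ell)$, then $w^2\asymp\delta w\sigma=o(\sigma)$.

Let the $\zeta_m$ be independent with law $Q_\tau$, and put $W=\sum h(\zeta_m)-Nx$. Then
$$P_0\Big(\sum h(\eta_m)\ge Nx,\ \text{all }\eta_m\in A\Big)=e^{-N\Gamma^*}q_n^{-1}E\Big[e^{-\tau W};\,W\ge0,\ \sum\zeta_m=n\Big].$$
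By Assertion A1 this is at most $Ce^{-N\Gamma^*}$. If $w=O(\ell)$, then $\sqrt N\,E_{Q_\tau}Y=O(\sqrt t\,w)+o(1)$ is bounded. Restricting to $W\le\kappa\sqrt N$, the same assertion gives the lower bound $c_\kappa e^{-N\Gamma^*-\kappa\tau\sqrt N}$ for each $\kappa>0$. As $\tau\sqrt N\asymp\sigma$, this proves b) and the inequality in a).

For equality in a) it remains to bound the contribution of *large* cells, those with $Y>y_0$. If $\sigma\le N^{1/8}$ or $\lambda\ge N^2$, then by (3.8) the probability of having one is $o(e^{-NJ(t')})$.

Otherwise $\log n=o(\sigma)$. So we may replace the $\eta_m$ in the event $\sum G_2(\eta_m)\ge Nt'$ by independent copies of $\xi$, at the cost of the factor $q_n^{-1}$. By (3.8), for a large fixed $j_0$ the probability of at least $j_0$ large cells is below $e^{-NJ(t')}$.

For $j<j_0$ large cells, fix their positions and their values $u_i=\lfloor\min(Y^2,Nt')\rfloor$. There are $N^{O(1)}$ choices. Put $u=\sum u_i$. By subadditivity the large cells contribute a factor at most $e^{-\psi(u)}$. If $u+j<Nt'$, the other cells must have sum at least $Nt'-u-j$. By (3.9) and Chernoff's inequality, they contribute at most
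$$\exp\{-NJ(t'-(u+j)/N)+O(1+w^2)\}.$$
In either case (3.6) bounds the product by $e^{-NJ(t')+o(\sigma)}$. ∎

The next lemma uses one large summand, as in Nagaev (1969) and, for $\chi_N^2$, in Quine and Robinson (1985) and Mirakhmedov (2016).

**Lemma 3.6.** Suppose that either $t$ is bounded and the sequence is supercritical, or $t\to\infty$ and $w\ge ct$. Then
$$-\log P_0(\chi_N^2\ge N+Nt')\le(1-c)NJ(t).$$

**Proof.** From $\lambda=Nt^3/w^2\ge c$ we get $\log n=o(NJ(t))$. For fixed $a>0$ choose $k>\lambda$ with $Y(k)^2\sim aNt$. Then $k-\lambda=O(\sqrt{nt})=o(n)$, and (3.1) gives
$$P_0(\eta_1=k)=\exp\{-\psi(Y(k)^2)+O(t+\log n)\}.$$
On this event
$$\chi_N^2\ge Y(k)^2+(1-O(\delta/\sqrt N))\tilde\chi^2,$$
where $\tilde\chi^2$ is Pearson's statistic for the other $N-1$ cells and their $n-k$ observations.

If $t$ is bounded and $w=O(\ell)$, take $a$ from Lemma 3.4 b). Apply Lemma 3.5 a) to $\tilde\chi^2$, with $(1-a)t$ in place of $t$. The total exponent is at most
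$$\psi(aNt)+NJ((1-a)t)+o(Nt^2)\le(1-c)NJ(t).$$

In the remaining cases take $a$ slightly larger than 1. As $\tilde\chi^2=N+O_P(\sqrt N)$, the conditional probability of the required event tends to one. If $t$ is bounded and $w\gg\ell$, then $\psi(aNt)=o(Nt^2)$. If $t\to\infty$, then $\psi(aNt)\le ab(c)Nt/2$ with $b(c)<1$. ∎

**Lemma 3.7.** For $u\ge N$, $\ P_0(\Lambda_N\ge u)\le\exp\{-NJ(u/N-1)+CN\}$.

**Proof.** Bounds of this kind are known; see Mardia et al. (2020). Put $s=u/N$ and $\tau=(1-1/s)/2$. Then
$$E_0e^{\tau\Lambda_N}=q_n^{-1}\sum_{k_1+\dots+k_N=n}\ \prod_mq_{k_m}e^{-H(k_m)/2s}.$$
Some $k_m$ is at least $\lambda$, and its factor is at most $C\varepsilon$. Sum freely over the other coordinates. By (3.1) each contributes at most $C\sqrt s$. So $E_0e^{\tau\Lambda_N}\le(C\sqrt s)^N$, and Markov's inequality finishes the proof. ∎

**Lemma 3.8.** Let $t\to\infty$, $w\ll t$ and $u=N+Nt'$. Then
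$$-\log P_0(\Lambda_N\ge u)=NJ(t')+o(\sigma),$$
$$-\log P_0(\chi_N^2\ge u)=N(J(t')-\gamma)+o(\sigma+N+Nw).$$
In the subcritical case the last remainder is $o(\sigma)$.

**Proof.** By subadditivity $\Lambda_N\ge2\psi(\chi_N^2)$. As $\varepsilon\sqrt{Nt}=w/t\to0$, Lemma 3.7 gives $P_0(\chi_N^2>3Nt)\le e^{-Nt}$, which is negligible.

The vector $y=(Y(\eta_m))$ lies on a translated lattice of covolume $\varepsilon^{N-1}\sqrt N$ in the hyperplane $\sum z_m=0$. Its Voronoi cell lies within $\varepsilon$ of it in every coordinate. Put $\Lambda(z)=2\lambda\sum\varphi(\varepsilon z_m)$.

On the ball $\|y\|^2\le4Nt$ we have $\max\varepsilon|y_m|\to0$ and $\varepsilon\sum(1+|y_m|)=o(\sqrt N)$. By Stirling's formula the probability of $y$ is the covolume times
$$(2\pi)^{-(N-1)/2}e^{-\Lambda(y)/2+o(\sqrt N)}.$$
Both $\|z\|^2$ and $\Lambda(z)$ vary by $o(\sqrt N)$ over the cell. We may therefore integrate the density $(2\pi)^{-(N-1)/2}e^{-\Lambda(z)/2}$ instead, with errors $o(\sqrt N)$ in the threshold and in the exponent.

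Write $z=\sqrt x\,U$, with $U$ uniform on the unit sphere of the hyperplane. The radial integrand is $d(x)\exp\{(x-\Lambda(\sqrt x\,U))/2\}$, where $d$ is the chi-square density with $N-1$ degrees of freedom. On $[Nt/2,4Nt]$ its logarithmic derivative is $-1/2+o(1)$, uniformly in $U$. So each radial integral has the order of the integrand at its lower endpoint. Further,
$$\log d(u)=-NJ(t')+O(\log(Nt)),$$
$$x-\Lambda(\sqrt x\,U)=\tfrac13\varepsilon x^{3/2}\Big\{\sum U_m^3+o(\|U\|_3^3)\Big\}.$$

For $\chi_N^2$ the endpoint is $u$, and $\varepsilon u^{3/2}\sim Nw$. The integral has the order of
$$d(u)\,E\exp\Big\{\frac{Nw}{6}\Big(\sum U_m^3+o(\|U\|_3^3)\Big)\Big\}.$$
For $\Lambda_N$ the endpoint is $x_U=u(1+o(\|U\|_3^3))$. The integral has the order of
$$d(u)\,E(x_U/u)^{(N-3)/2}=d(u)\,E\exp\{o(N\|U\|_3^3)\}.$$
Apply Assertion A3, with $w=0$ in the second case, and Lemma 3.4 c). Note that $\sqrt N+\log(Nt)=o(\sigma)$. ∎

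**Proof of Theorem 2.1.**

*Part a).* The hypothesis means $\sqrt N\,t^2\to0$, that is, $Nt^3=o(\sigma)$. By Lemmas 3.2 and 3.3, $\beta^*$ has location $Nt^2/4$.

The probability $P(|Y|>\log N)\le2e^{-\psi(\log^2N)}$ decreases faster than any power of $N$. The same holds for the $\xi_m$, because $\|g_{\theta_m}\|_2$ is bounded. Hence $P_1(T_N=\chi_N^2)\to1$.

Write $T_N-N=\sum h(\eta_m)$ with $h=\min(Y^2,\log^2N)-1-\varepsilon Y$. Then $Eh\le0$, $Eh^2=2+O(1/N)$ and $E|h|^3\le C$. For $\tau=t'/2$ we have $\tau h\le C$, so
$$Ee^{\tau h}\le\exp\{\tau^2+O(\tau^3+1/N)\}.$$
Tilting as in Lemma 3.5 and using the upper bound of Assertion A1, we get
$$P_0(T_N\ge N+Nt')\le\exp\{-Nt'^2/4+o(\sigma)\}.$$
So the power of $T_N$ is at least $\Phi((Nt^2/4-L)/\sigma)-o(1)$, uniformly in $\alpha$.

*Part b).* The hypotheses mean $\liminf\sqrt N\,t^2>0$ and $t\ll N$. Fix an integer $j\ge2$. Form two blocks of equal size divisible by $j+1$, leaving fewer than $2(j+1)$ cells, which get probability $1/N$ each.

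In a block of type $+$, the numbers $Np_m-1$ repeat the pattern $a(j,-1,\dots,-1)$ of length $j+1$, where $a=\delta/\sqrt j$. In a block of type $-$ they repeat $-a'(j,-1,\dots,-1)$. Let $p^+$, $p^-$ and $p^\circ$ have block types $(+,+)$, $(-,-)$ and $(+,-)$. Then $f^\circ=(f^++f^-)/2$, and the skewnesses of $p^\pm$ tend to $\pm(j-1)/\sqrt j$.

For these patterns $\mathcal K\asymp t^2/(1+t)$, by Lemma 3.2 and by (3.4), where now $I(M;\xi_M)\le\log3$. By continuity we can choose $a'\asymp a$ with $\mathcal K^-=\mathcal K^+$. If $t\to0$, then $a'\sim a$.

The difference $\mathcal K^+-\mathcal K^\circ$ is the mean divergence of the laws $Q^\pm$ from their average. Bounding divergences below by squared Hellinger distances and using the Cauchy–Schwarz inequality, we get
$$\mathcal K^+-\mathcal K^\circ\ge\frac14E\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\ge\frac{\{EG_3(f^+-f^-)\}^2}{8EG_3^2(f^++f^-)}.$$
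The numerator is at least $(1-o(1))t^3(j-1)^2/j$. Also $EG_3^2f^\pm=O((1+t)^3)$, and these quantities tend to 6 if $t\to0$.

If $t\ge c$, the gap $N(\mathcal K^+-\mathcal K^\circ)$ is therefore at least $cN$. If $t\to0$, it is at least $cj\sqrt N\,t^2\sigma$ with $c$ absolute. This exceeds any prescribed multiple of $\sigma$ once $j$ is large. Take $\log(1/\alpha_n)=N(\mathcal K^++\mathcal K^\circ)/2$. By Lemma 3.3, for suitable $j$ and large $n$, the tests with $h=\log f^\pm$ have power at least $1-\kappa$ at $p^\pm$, while $\beta^*(\alpha_n;p^\circ)\le\kappa/2$.

Now let $h$ be arbitrary. The probability of a block does not depend on its type, so we may couple the four combinations of types. First draw the two block totals and the leftover counts. Then, for each block, draw one allocation of its total under each type. By additivity the four statistics satisfy
$$S^{++}+S^{--}=S^{+-}+S^{-+}.$$
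Hence $\min(S^{++},S^{--})\le\max(S^{+-},S^{-+})$. The test function $\phi$ is nondecreasing with values in $[0,1]$, so
$$\phi(S^{++})+\phi(S^{--})-1\le\phi(S^{+-})+\phi(S^{-+}).$$
Taking expectations gives $\beta_h(p^+)+\beta_h(p^-)\le1+2\beta^*(p^\circ)\le1+\kappa$.

*Part c).* Here $t\gg N\log^2N$, so $N\log t=o(\sigma)$. The Neyman–Pearson statistic $W=\sum\eta_m\log(Np_m)$ is a sum of $n$ independent terms of size $O(\delta)$. Under $H_1$ it is asymptotically normal, with mean asymptotic to $Nt/2$ and variance asymptotic to $\sigma^2$.

For $L\le Nt$, Lemma 3.7 bounds the critical value of $\Lambda_N$ by $2L+CN\log t$. Since $\Lambda_N\ge2W$, we get $\beta_\Lambda\ge P_1(W\ge L+o(\sigma))$. As in (3.5), every test has power at most $P_1(W\ge L-\sqrt\sigma)+o(1)$. The two bounds differ by $o(1)$, and for $L>Nt$ the upper bound is itself $o(1)$. ∎

**Proof of Theorems 2.2 and 2.3.** If two power functions have locations $\bar L_1$ and $\bar L_2$, the supremum of the first minus the second is
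$$2\Phi\big((\bar L_1-\bar L_2)_+/2\sigma\big)-1+o(1).$$
If at some sequence of levels the first tends to 1 and the second to 0, this supremum tends to 1. The opposite supremum then tends to 0, by monotonicity. We consider three cases, assuming $\lambda\to\infty$ in statements about $\beta_\Lambda$.

*Case 1: $t$ is bounded and the sequence is subcritical.* Here $\gamma=0$, and $\beta_\chi$ has location $NJ(t)$ by Lemmas 3.1 and 3.5.

If $t\to0$, then $N\varepsilon t^3/\sigma\asymp\sqrt t\,w\to0$. So $\beta^*$ has location $N(J(t)+\mathcal D)$ by Lemmas 3.2 and 3.3, and (2.3) follows. If $t\ge c$, then $\varepsilon\to0$ and $\beta^*$ switches at $N(J(t)+\mathcal D)+o(N)$. As $\mathcal D\ge c$, both sides of (2.3) tend to 1.

By Lemma 3.1, under $H_1$,
$$\Lambda^*=Nt_\Lambda+vZ_n+o_P(v),\qquad t_\Lambda=\rho(t+Efr).$$
The function $r+\varepsilon G_3/3$ is orthogonal to $1$ and $G_2$. So (3.3) and (3.7) give $Efr=-\varepsilon t^{3/2}\mu_3/3+O(\varepsilon^2t^{3/2})$. In particular $t_\Lambda\sim t$, and $\beta_\Lambda$ has location $NJ(t_\Lambda)$. The difference of the two locations, divided by $\sigma$, is $1+o(1)$ times
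$$N(t-t_\Lambda)/v=D+O(\varepsilon\sqrt N\delta^2+\varepsilon w).$$

Note that $|\mu_3|\le B$ and $w=\lambda\delta\cdot\sqrt N\delta^2$. If $\lambda\delta\le1/(4B)$, then $D\asymp\sqrt N\delta^2$ and the remainder is $o(D)$. Otherwise $\varepsilon\le4B\sqrt t$, and the remainder is $O(\varepsilon w)=O(\ell\min(\varepsilon,\sqrt t))=o(1)$. Theorem 2.3 follows in this case.

In the other cases we use two further facts. The first term of $D$ is $O(\sigma(\varepsilon^2+\delta))$. For $t\to\infty$, the bound $|H-Y^2|\le\varepsilon|Y|^3$ gives, under $H_1$,
$$\Lambda_N=\chi_N^2+O_P(\sqrt N\,w),\qquad \sqrt N\,w=\delta Nt .\tag{3.10}$$

*Case 2: the hypotheses of Lemma 3.6 hold.* By that lemma, $\beta_\chi\to0$ at $L=(1-c)NJ(t)$ for a small $c>0$.

At this level $\beta_\Lambda\to1$, by Lemma 3.5 b) if $t$ is bounded, and by Lemma 3.7 and (3.10) otherwise. Also $\beta^*\to1$, by Lemmas 3.2 and 3.3 if $t$ is bounded, and because $\beta^*\ge\beta_\Lambda$ otherwise. By Lemma 3.4, $\gamma\ge cJ(t)$. So $N\gamma/\sigma\ge c\sigma\to\infty$ and $D\to-\infty$, and both theorems hold.

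*Case 3: $t\to\infty$ and $w\ll t$.* Put $\Delta=N(1+w)$. Lemmas 3.2 and 3.4 give $N(\mathcal D+\gamma)\ge c\Delta$, and also $N\gamma\ge c\Delta$ in the supercritical case. The first term of $D$ is $O(w/\sqrt t)=o(\Delta/\sigma)$.

Suppose $\Delta=O(\sigma)$. Then $t\ge cN$. By Lemmas 3.2, 3.3 and 3.8 and by (3.10), the functions $\beta^*$, $\beta_\Lambda$ and $\beta_\chi$ have the locations
$$N(J(t)+\mathcal D),\qquad NJ(t),\qquad N(J(t)-\gamma).$$
As $D=-N\gamma/\sigma+o(1)$, both theorems follow.

Suppose $\Delta\gg\sigma$. Then the three functions switch at these same points, up to $o(\Delta)$. So both sides of (2.3) tend to 1. In the supercritical case the last two points are at least $c\Delta$ apart and $D\to-\infty$. In the subcritical case $w$ is bounded and $D\to0$, while Lemma 3.8 and (3.10) show that $\beta_\chi$ and $\beta_\Lambda$ both have location $NJ(t)$. ∎

## Appendix

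The first assertion is a conditional limit theorem of the classical kind (compare Holst, 1972; Morris, 1975). We include a proof because $\lambda$ may grow arbitrarily fast.

**Assertion A1.** Let $0<\varepsilon\le C$, and let $\zeta_1,\dots,\zeta_N$ be independent and integer valued. Suppose that $P(\zeta_m=k)\le C\varepsilon$ for all $k$, and $P(\zeta_m=k)\ge c\varepsilon$ on a run of at least $\max(2,c/\varepsilon)$ consecutive integers. Let $X_m=\varepsilon(\zeta_m-E\zeta_m)$, and let $X_m'$ be a centred function of $\zeta_m$. Assume that their third absolute moments are uniformly bounded, and that the average covariance matrix of $(X_m,X_m')$ tends to $\operatorname{diag}(a,a')$ with $a,a'>0$.

Then $\sup_jP(\sum\zeta_m=j)\le C\varepsilon/\sqrt N$. If $x=\varepsilon(j-\sum E\zeta_m)/\sqrt N$ is bounded, then $P(\sum\zeta_m=j)\asymp\varepsilon/\sqrt N$, and conditionally on this event $N^{-1/2}\sum X_m'$ converges in law to $\sqrt{a'}\,Z$.

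**Proof.** For fixed $u'$ let $\phi_m(u)=E\exp(iuX_m+iu'X_m'/\sqrt N)$. Fourier inversion gives
$$E\Big[e^{iu'\sum X_m'/\sqrt N};\ \sum\zeta_m=j\Big]=\frac{\varepsilon}{2\pi}\int_{|u|\le\pi/\varepsilon}e^{-iux\sqrt N}\prod_m\phi_m(u)\,du .$$
For $|u|\le c_1$, with $c_1$ small, Taylor's formula bounds the product by $Ce^{-cNu^2}$. For $|u|>c_1$, the uniform component on the run gives $|\phi_m(u)|\le1-c$ for large $N$. Parseval's identity gives $\int|\phi_m|^2\le C$, so this range contributes $O(\varepsilon(1-c)^{N-2})$.

Replace $u$ by $u/\sqrt N$, and use Lyapunov's theorem and dominated convergence. Uniformly in $j$, the right side is
$$\frac{\varepsilon}{\sqrt{2\pi aN}}\left\{e^{-x^2/2a-a'u'^2/2}+o(1)\right\}.$$
All the claims follow. ∎

**Assertion A2** (Han and Niles-Weed, 2024, Theorem 1.2, part 3). Let $\Pi_1,\dots,\Pi_k$ be probability laws whose pairwise chi-square divergences are at most $K$. Let $\bar\Pi$ be the average of $\Pi_1\otimes\dots\otimes\Pi_k$ over all permutations, and let $\Pi=k^{-1}\sum\Pi_i$. Then
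$$1+\chi^2(\bar\Pi\|\Pi^k)\le(1+K)^{1+K}.$$
In particular $\mathrm{KL}(\bar\Pi\|\Pi^k)\le(1+K)\log(1+K)$.

For the laws of the $\xi_m$ one may take $K=e^{Ct}-1$.

**Assertion A3.** Let $U$ be uniform on the unit sphere of the hyperplane $\sum z_m=0$ in $\mathbb R^N$. Let $w\ge0$ and
$$V=\frac w6\sum U_m^3+o\big((1+w)\|U\|_3^3\big),$$
uniformly in $U$. Then $\log Ee^{NV}=N\gamma_\infty(w)+o(N(1+w))$. If $\limsup w<w_\infty$, then $\log Ee^{NV}=O(\sqrt N)$.

**Proof.** Tail estimates of this type go back to Schechtman and Zinn (1990). The squared norm of the projection of $U$ on a subspace of fixed dimension has a beta law. It exceeds a fixed $a\in(0,1)$ with probability $(1-a)^{N/2}e^{o(N)}$.

Coordinates with $|U_m|\le\kappa$ contribute at most $\kappa$ to $\|U\|_3^3$, and there are at most $\kappa^{-2}$ others. A union bound over their positions, followed by $\kappa\to0$, gives
$$P(\|U\|_3^3\ge a^{3/2})\le(1-a)^{N/2}e^{o(N)}.$$

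Conversely, require the component of $U$ along the projection of the first coordinate vector to exceed $\sqrt a+\kappa$. The orthogonal component has a uniformly distributed direction, so its $\ell^3$ norm tends to zero in conditional probability. Letting $\kappa\to0$,
$$P\Big(\sum U_m^3\ge a^{3/2}\Big)\ge(1-a)^{N/2}e^{o(N)}.$$
For bounded $w$, the first claim follows by splitting $[0,1]$ into short intervals. For $w\to\infty$, use $\|U\|_3\le1$ and $a$ close to 1.

Now let $\limsup w<w_\infty$. Since $E\|U\|_3^3=O(N^{-1/2})$, Jensen's inequality gives $\log Ee^{NV}\ge-C\sqrt N$. For any fixed $r_0>0$, the upper tail bound shows that $\{\|U\|_3>r_0\}$ contributes at most $e^{-cN}$ to $Ee^{NV}$.

Put $R=(\|U\|_3-CN^{-1/6})_+$, with $C$ large. The $\ell^3$ norm is 1-Lipschitz, so Lévy's inequality gives $P(R>r)\le Ce^{-cNr^2}$. On $\{\|U\|_3\le r_0\}$ we have $NV\le C\sqrt N+Cr_0NR^2$. For small $r_0$ this event therefore contributes at most $Ce^{C\sqrt N}$. ∎
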